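# Deciding Whether a POMDP Can Be Made Posterior-Deterministic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fijalkow, Ghosh, Kniazev, Pérez and Vandenhove showed that reachability values can be approximated for posterior-deterministic POMDPs. Posterior-determinism is a property of the hidden states, which the agent never sees. We call a POMDP *determinisable* if no strategy can tell it apart from some posterior-deterministic POMDP, of any size.

We characterise the determinisable POMDPs and prove that determinisability is decidable. The problem is PSPACE-hard, and the determinised model may need irrational probabilities. The main step is a decision procedure for whether a weighted automaton over the algebraic numbers is equivalent to a finite sum of deterministic ones. In contrast, the distance from a POMDP to the posterior-deterministic class cannot even be approximated.

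## 1 Introduction

A partially observable Markov decision process (POMDP) describes an agent who chooses actions and receives observations that depend on a hidden state. The optimal probability of reaching a target cannot be approximated by any algorithm [CL89, MHC03].

Fijalkow, Ghosh, Kniazev, Pérez and Vandenhove [FGKPV26] found a class in which it can. In their *posterior-deterministic* POMDPs, a state, an action and an observation together leave at most one possible successor. Bordais and Raskin [BR26] reduce such POMDPs, which they call Dirac-preserving, to multi-environment MDPs.

Membership in this class depends on how a system is written down. It is noted in [FGKPV26] that the natural encoding of delayed observations falls outside the class, and that the Tiger POMDP [KLC98] falls inside it in its episodic version. The first obstacle disappears if one stores the last reported state and the pending actions. We will see that no re-encoding helps for the original Tiger, which restarts after each episode. We will also see POMDPs with the same transition graph of which one can be re-encoded and another cannot.

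We therefore ask: *which POMDPs have a posterior-deterministic encoding, and can they be recognised?* Several lines of work treat neighbouring questions.

*Determinisation of weighted automata.* Bell and Smertnig [BS23] decide whether a weighted automaton over a field is equivalent to a deterministic one. This answers our question when the new encoding must start in a known state. Such an encoding has finitely many reachable beliefs, so this excludes even the episodic Tiger.

*Finite sequentiality.* An unknown initial state leads to finite sums of deterministic automata. Their expressive power over fields was studied by Kostolányi [Kos22]. Puch and Smertnig [PS24] characterise the related property of finite ambiguity for automata with invertible matrices. Daviaud et al. [DJRV17] treat finite unions of deterministic automata with weights in a group, where runs cannot cancel. We know of no earlier decision procedure for arbitrary weighted automata over the algebraic numbers.

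*Realisation of stochastic processes.* With a single action, our question asks whether a hidden Markov model is a finite mixture of unifilar ones. Heller [Hel65] characterised hidden Markov processes by invariant cones, and Diaconis and Freedman [DF80] characterised recurrent mixtures of Markov chains by exchangeability. Neither result provides such a test.

> **Main theorem.** Given a POMDP with rational probabilities and an initial belief, one can decide whether it is equivalent to a posterior-deterministic POMDP, and construct one if it is.

The proof separates an algebraic condition from a sign condition. The first, *tameness*, characterises the finite sums of deterministic weighted automata. It concerns the Zariski closure of a matrix monoid, which is computable by a theorem of Hrushovski, Ouaknine, Pouly and Worrell [HOPW18]. The second, *positivity*, says when such a sum can be regrouped into a probabilistic mixture.

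We borrow the use of closures in determinisation from [BS23], and the use of words of minimal rank from the theory of matrix semigroups [Okn98]. Comparing weights along common loops goes back to Choffrut's twinning property [Cho77].

Section 2 gives definitions, and Section 3 gives examples and states the result. Section 4 describes the algorithm. Section 5 proves it correct, using a theorem on tameness that is proved in Section 6. Section 7 contains the lower bounds.

## 2 Preliminaries

**POMDPs.** A POMDP has finite sets $Q$, $A$, $O$ of states, actions and observations, transition probabilities $T(o,q'\mid q,a)$, and an initial belief $\mathbf b$, which we regard as part of the POMDP. Probabilities are real numbers, and are rational in inputs. We write $T(o\mid q,a)=\sum_{q'}T(o,q'\mid q,a)$ and $\Sigma=A\times O$. The empty word is $\epsilon$.

A *fork* is a pair $(q,ao)\in Q\times\Sigma$ such that $T(o,q'\mid q,a)>0$ for at least two states $q'$. A POMDP without forks is *posterior-deterministic*.

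**Behaviours.** For $ao\in\Sigma$, let $T_{ao}$ be the matrix with entries $T(o,q'\mid q,a)$. The *behaviour* of the POMDP is the function
$$f(\sigma_1\cdots\sigma_n)=\mathbf b\,T_{\sigma_1}\cdots T_{\sigma_n}\mathbf 1 .$$
For all $w\in\Sigma^*$ and $a\in A$, it satisfies
$$f(\epsilon)=1,\qquad f(w)\ge0,\qquad \sum_{o\in O}f(w\,ao)=f(w).\tag{1}$$
Two POMDPs are *equivalent* if they have the same behaviour. Under a strategy, the observable history $w$ has probability $f(w)$ times the probabilities with which the strategy picks the actions of $w$. Equivalence thus means that every strategy induces the same distribution on observable runs in both POMDPs.

**Series.** A *series* is a function $g\colon\Sigma^*\to\mathbb C$. Its *residual* by $w$ is the series $g\cdot w\colon y\mapsto g(wy)$. Let $V_g$ be the span of the residuals of $g$. The series is *rational* if $V_g$ has finite dimension; behaviours are rational. A subspace is *invariant* if it is closed under taking residuals.

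Let $M_w$ be the endomorphism $v\mapsto v\cdot w$ of $V_g$. Endomorphisms act on the right, so $M_{xy}=M_xM_y$. From a weighted automaton for $g$ with algebraic weights, one can compute matrices for the maps $M_\sigma$. Two weighted automata with $n$ states in total are equivalent if they agree on all words of length at most $n$. See [BR11] for both facts.

A series is *sequential* if it has the form
$$g(w)=\omega(s_0,w)\,\tau(s_0w).$$
Here $s_0$ is the initial state of a complete deterministic finite automaton, $\omega(s,w)$ is the product of non-zero complex transition weights along the run on $w$ from $s$, and $\tau$ assigns a complex output to each state. Missing transitions can be simulated by a sink with output $0$. The residuals of a sequential series lie in finitely many lines through the origin.

A series is *finitely sequential* if it is a finite sum of sequential series. These series form a vector space closed under residuals.

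**Algebraic tools.** We use the following known results.

- **(A1)** Given finitely many square matrices with algebraic entries, one can compute equations for the Zariski closure of the monoid they generate [HOPW18].
- **(A2)** The field $\mathbb C$ has effective quantifier elimination. In particular, definable sets are constructible. Their finiteness is decidable, since each coordinate projection is effectively finite or cofinite.
- **(A3)** A non-empty constructible subset of $\mathrm{GL}_n(\mathbb C)$ that is closed under products is a closed subgroup. If all its elements are diagonalisable, then its identity component is a torus, so it has a simultaneously diagonalisable subgroup of finite index (see [Bor91, §§1.3 and 11.5]).
- **(A4)** A monoid of endomorphisms acting irreducibly on a non-zero finite-dimensional complex space $X$ spans $\operatorname{End}(X)$ (Burnside).
- **(A5)** Distinct functions $k\mapsto\lambda_1^{k_1}\cdots\lambda_p^{k_p}$ on $\mathbb N_{\ge1}^p$, with all $\lambda_l\neq0$, are linearly independent (Dedekind).

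**Problem.** A POMDP is *determinisable* if it is equivalent to a posterior-deterministic POMDP. The *determinisation problem* asks whether a given POMDP is determinisable.

## 3 Determinisable POMDPs

### 3.1 A necessary condition and a sufficient condition

**Definition 3.1.** A series $f$ is *positive* if, for all words $w_0,\dots,w_p$ and $x_1,\dots,x_p$, there is $N\ge1$ such that the function
$$k\longmapsto f\big(w_0\,x_1^{Nk_1}\,w_1\cdots x_p^{Nk_p}\,w_p\big)\qquad(k\in\mathbb N_{\ge1}^p)$$
is a finite, possibly empty, sum of terms $c\,\lambda_1^{k_1}\cdots\lambda_p^{k_p}$ with $c,\lambda_1,\dots,\lambda_p>0$.

If $N$ has this property, so do its multiples.

**Lemma 3.2.** *The behaviour of a posterior-deterministic POMDP is finitely sequential and positive. One can take for $N$ any multiple of $|Q|!$, and each $\lambda_l$ is then a product of transition probabilities.*

*Proof.* The behaviour from a single state is sequential, and $f$ is the average of these behaviours under $\mathbf b$.

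Words act on $Q$ as partial maps, and $x^N$ acts idempotently. Suppose that $x^N$ leads from $q$ to $q'$ with probability $\alpha>0$. Then it loops on $q'$ with some probability $\lambda>0$, and $x^{Nk}$ leads from $q$ to $q'$ with probability $\alpha\lambda^{k-1}$. Each initial state therefore contributes either zero or one term of the required form. ∎

The next lemma is the familiar device of drawing random choices in advance (see, e.g., [NJ00]).

**Lemma 3.3.** *If no path of a POMDP uses the same fork twice, then the POMDP is determinisable. The construction is effective for algebraic probabilities.*

*Proof.* For each $(q,ao)$ with $T(o\mid q,a)>0$, draw independently a successor $\gamma(q,ao)$, equal to $q'$ with probability $T(o,q'\mid q,a)/T(o\mid q,a)$. The new POMDP starts in $(\gamma,q)$ with probability $\Pr(\gamma)\mathbf b(q)$. On action $a$, it emits $o$ with probability $T(o\mid q,a)$ and moves to $(\gamma,\gamma(q,ao))$. It has no forks.

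Consider a path of the original POMDP. Since no fork is repeated, the probability that $\gamma$ agrees with the path is the product of the conditional probabilities of its steps. The path thus has the same probability in both POMDPs. ∎

### 3.2 Examples and main result

In both examples, actions have no effect and the observations are *tick* and *end*. A state emits *end* whenever it does not emit *tick*. It then moves to a sink that emits *end* forever. The behaviour is determined by the probabilities $f_k$ of starting with at least $k$ ticks.

**Example 3.4.** For $0\le t\le3/4$, the POMDP $\mathcal W_t$ starts in the first of two states, and has
$$T_{\mathit{tick}}=\begin{pmatrix}1/4&t\\0&1/2\end{pmatrix},\qquad f_k=(1-4t)\,4^{-k}+4t\,2^{-k}.$$
For $t\le1/4$, it is equivalent to a hidden initial choice between two states that keep ticking with probabilities $1/4$ and $1/2$. For $t>1/4$, the behaviour is not positive, by (A5). Hence $\mathcal W_t$ is determinisable exactly when $t\le1/4$.

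**Example 3.5.** Take two states, the uniform initial belief, and
$$T_{\mathit{tick}}=\begin{pmatrix}1/2&1/4\\1/4&1/4\end{pmatrix},\qquad f_k=\sum_{\pm}\Big(\frac12\pm\frac1{\sqrt5}\Big)\Big(\frac{3\pm\sqrt5}{8}\Big)^k .$$
The hidden state keeps changing, yet the behaviour is again a mixture of two geometric laws. (This phenomenon is classical for reversible chains [Kei79].) The POMDP is therefore determinisable. No positive power of $(3+\sqrt5)/8$ is rational, so by Lemma 3.2 and (A5), every posterior-deterministic equivalent has an irrational transition probability.

**Theorem 3.6.** *The determinisation problem is decidable. For a determinisable POMDP, one can compute an equivalent posterior-deterministic POMDP with real algebraic probabilities.*

Following [FGKPV26, Section 2], we may assume that a reachability target is absorbing and is announced by its own observation.

**Corollary 3.7.** *The reachability value of a determinisable POMDP of this form can be approximated to any precision.*

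*Proof.* The value depends only on the behaviour. Determinise the POMDP and add a bit recording whether the target has been announced, which creates no fork. Then run the algorithm of [FGKPV26]. Its error bounds are proved for real probabilities, and its unfolding uses only field operations and comparisons, so it applies to real algebraic inputs. ∎

## 4 Description of the algorithm

### 4.1 A naive search

For each $n$, the existence of a posterior-deterministic equivalent with $n$ states is an existential statement over the reals. Trying $n=1,2,\dots$ finds an equivalent whenever there is one, but never stops otherwise. We need to recognise the reasons for failure, and there turn out to be two.

### 4.2 The two obstructions

**Scenario 1: Uncertainty that is renewed forever.** In the original Tiger POMDP, listening reports the tiger's side correctly with probability $0.85$. Opening a door resets the tiger uniformly and gives an uninformative observation. Start from the uniform belief. Let $\mathsf L$ be the letter "listen and hear left", and let $\mathsf D$ be a letter that opens a door.

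The map $M_{\mathsf{DL}^k}$ has rank one and is not nilpotent. Its image is the line through $f\cdot\mathsf L^k$. These lines are pairwise distinct, because $f(\mathsf L^{k+1})/f(\mathsf L^k)$ strictly increases with $k$. The following condition excludes this situation.

**Definition 4.1.** An endomorphism $M$ of $V$ is *stable* if $VM=VM^2$. For a rational series $g$, let $\mathcal M_g$ be the Zariski closure of $\{M_w : w\in\Sigma^*\}$ in $\operatorname{End}(V_g)$. The series is *tame* if

- **(T1)** the stable elements of $\mathcal M_g$ have only finitely many images, and
- **(T2)** every stable element of $\mathcal M_g$ is diagonalisable.

**Theorem 4.2.** *A rational series is finitely sequential if and only if it is tame. This property is decidable for weighted automata with algebraic weights.*

Together with Lemma 3.2, this shows that the original Tiger is not determinisable.

**Scenario 2: A component of negative weight.** The behaviour of $\mathcal W_{1/2}$ is finitely sequential, but one summand is negative. A negative summand is not in itself an obstruction, since any series $g$ can be written $2g-g$. We must first group the summands that pumping cannot separate.

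Suppose that $f=\sum_{i\in I}f_i$, where the $f_i$ are sequential with algebraic weights and outputs. Taking a product, we may assume that they share one automaton, with state set $S$ and initial state $s_0$. Write $\omega_i,\tau_i$ for their weights and outputs, and put
$$r_{ij}(w)=\frac{\omega_i(s_0,w)}{\omega_j(s_0,w)},\qquad m_C(w)=\sum_{i\in C}f_i(w)\quad(C\subseteq I).$$
Let $\mu$ be the finite group of roots of unity in the number field generated by the weights.

**Definition 4.3.** A *loop of $w$* is a pair $(u,x)$ such that $ux$ is a prefix of $w$, $x\ne\epsilon$, and $s_0u=s_0ux$. We write $i\sim_wj$ if $r_{ij}(ux)/r_{ij}(u)\in\mu$ for every loop $(u,x)$ of $w$. The equivalence classes of $\sim_w$ are the *classes of $w$*.

The empty word has the single class $I$, and the classes of $w\sigma$ refine those of $w$.

### 4.3 The algorithm

Given a POMDP with behaviour $f$, the algorithm proceeds as follows.

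1. Test whether $f$ is tame. If it is not, reject.
2. Enumerate finite sums of sequential series with algebraic weights and outputs until one equals $f$.
3. Test whether $m_C(w)$ is a non-negative real for every word $w$ and every class $C$ of $w$. Accept if so, and reject otherwise.

Its correctness proof also gives a characterisation.

**Theorem 4.4.** *A POMDP is determinisable if and only if its behaviour is tame and positive.*

## 5 Correctness and termination of the algorithm

We assume Theorem 4.2 throughout this section, and fix a decomposition of $f$ as in Section 4.2. We first show that a finite automaton can track the classes. We then show that each class conserves its mass, so that the classes can serve as hidden states.

### 5.1 Tracking the classes

The *profile* $\pi(w)$ consists of the state $s_0w$, the relation $\sim_w$, and, for each pair $i\sim_wj$, the number $r_{ij}(w)$ and the set
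$$H_{ij}(w)=\{(s_0u,\,r_{ij}(u)) : u\text{ is a prefix of }w\}.$$

**Lemma 5.1.** *There are finitely many profiles, and $\pi(w\sigma)$ can be computed from $\pi(w)$ and $\sigma$.*

*Proof.* Let $i\sim_wj$. Write $w=x_0\sigma_1x_1\cdots\sigma_dx_d$, where each $x_l$ runs from the state in which it starts to the last visit of that state. Then $d<|S|$, and each $x_l$ contributes a factor in $\mu$ to $r_{ij}(w)$. So $r_{ij}(w)$ is an element of $\mu$ times a product of fewer than $|S|$ ratios of transition weights. There are finitely many such numbers. The same argument applies to each prefix of $w$, which proves finiteness.

For the update, $r_{ij}(w\sigma)$ is determined by $r_{ij}(w)$, $s_0w$ and $\sigma$. Moreover, $i\sim_{w\sigma}j$ holds exactly when $i\sim_wj$ and $r_{ij}(w\sigma)/r\in\mu$ for every $r$ with $(s_0w\sigma,r)\in H_{ij}(w)$. ∎

**Lemma 5.2.** *The test in Step 3 is decidable.*

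*Proof.* For non-empty $C\subseteq I$, let $g_C(w)=m_C(w)$ if $C$ is a class of $w$, and $g_C(w)=0$ otherwise. Fix $i\in C$. When $C$ is a class of $w$,
$$m_C(w)=\omega_i(s_0,w)\sum_{j\in C}r_{ji}(w)\,\tau_j(s_0w),\tag{2}$$
and the sum depends only on $\pi(w)$. Thus $g_C$ is sequential on the automaton of profiles. Taking absolute values of its weights and outputs gives an automaton for $|g_C|$. It remains to test $g_C=|g_C|$ for each $C$, which is an equivalence test for weighted automata. ∎

### 5.2 From classes to hidden states

**Lemma 5.3.** *Let $C$ be a class of $w$.*

1. *For every action $a$, we have $\sum_o m_C(w\,ao)=m_C(w)$.*
2. *If $f$ is positive, then $m_C(w)\ge0$.*

*Proof.* If $w$ has no loop, then $C=I$ and both claims follow from (1). Otherwise, list the loops as $(u_1,x_1),\dots,(u_p,x_p)$ with $|u_1|\le\dots\le|u_p|$. Let $N$ be a multiple of $|\mu|$. For $k\in\mathbb N_{\ge1}^p$, let $w[k]$ be obtained from $w$ by inserting $x_l^{Nk_l}$ at position $|u_l|$, for each $l$.

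Each inserted block is a cycle of the automaton. Hence, for every word $y$,
$$f_i(w[k]\,y)=f_i(wy)\prod_{l=1}^p\omega_i(s_0u_l,x_l)^{Nk_l}.$$
The product is the same function of $k$ for $i$ and $j$ exactly when $i\sim_wj$. Call it $\chi_D(k)$ on the class $D$. Then
$$f(w[k]\,y)=\sum_{D\text{ class of }w}m_D(wy)\,\chi_D(k),\tag{3}$$
and the functions $\chi_D$ are linearly independent by (A5).

For the first claim, apply (1) to $w[k]$, expand both sides by (3), and compare the coefficients of $\chi_C$.

For the second, choose $N$ so that it also satisfies Definition 3.1 for this family of words. The left side of (3), with $y=\epsilon$, is then a combination of exponential functions with positive coefficients. By (A5), $m_C(w)$ is zero or a sum of some of these coefficients. ∎

**Lemma 5.4.** *If the test in Step 3 succeeds, one can compute a posterior-deterministic POMDP with behaviour $f$ and real algebraic probabilities.*

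*Proof.* We first build an intermediate POMDP. Its states are the pairs $(\pi(w),C)$, where $C$ is a class of $w$ and $m_C(w)>0$. By (2), whether $m_C(w)$ vanishes depends only on this pair. The initial state is $(\pi(\epsilon),I)$.

From $(\pi(w),C)$, action $a$ produces observation $o$ and the state $(\pi(w\,ao),C')$, where $C'\subseteq C$, with probability
$$\frac{m_{C'}(w\,ao)}{m_C(w)}=\frac{\sum_{j\in C'}r_{ji}(w)\,\omega_j(s_0w,ao)\,\tau_j(s_0w\,ao)}{\sum_{j\in C}r_{ji}(w)\,\tau_j(s_0w)}.$$
Here $i$ is any element of $C$. The right side depends on $w$ only through $\pi(w)$, so the transitions are well defined. The probabilities are non-negative by assumption, and they sum to $1$ by Lemma 5.3(1).

That lemma also shows that if $m_C(w)=0$, then $m_{C'}(w\,ao)=0$ for every class $C'\subseteq C$ of $w\,ao$. By induction on $w$, the probability of emitting the observations of $w$ and ending in $(\pi(w),C)$, given the actions of $w$, is therefore $m_C(w)$. Summing over classes shows that the behaviour is $f$.

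At a fork, every successor has $C'\subsetneq C$. The second component never grows along a path, so no path uses the same fork twice. Lemma 3.3 completes the construction. ∎

*Proof of Theorems 3.6 and 4.4.* Step 1 is effective by Theorem 4.2. If it succeeds, $f$ has a decomposition with complex weights. Fix its automaton and its number of summands. The requirements on its weights and outputs form a finite system of polynomial equations and inequations over $\mathbb Q$. By the Nullstellensatz, the system has an algebraic solution, so Step 2 terminates. Step 3 is effective by Lemma 5.2.

If the POMDP is determinisable, then $f$ is tame and positive, by Lemma 3.2 and Theorem 4.2. If $f$ is tame and positive, the algorithm accepts, by Lemma 5.3(2). If the algorithm accepts, Lemma 5.4 determinises the POMDP.

Theorem 4.4 also holds for arbitrary real probabilities. Apart from effectiveness, we used algebraicity only to make $\mu$ finite, and every finitely generated subfield of $\mathbb C$ has finitely many roots of unity. ∎

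## 6 Tame series

We now prove Theorem 4.2. Fix a non-zero rational series $g$, and write $V=V_g$ and $\mathcal M=\mathcal M_g$. The set $\mathcal M$ is a monoid, and its elements preserve every invariant subspace of $V$. A stable map is bijective on its image, and $V$ is the direct sum of its image and its kernel.

### 6.1 Finitely sequential series are tame

**Lemma 6.1.** *If $g$ is finitely sequential, then it is tame.*

*Proof.* Let $\mathcal L$ be the finite set of lines spanned by the non-zero residuals of the sequential summands of $g$. The sum $Y$ of these lines is invariant and contains $V$.

For a map $\varphi\colon\mathcal L\to\mathcal L$, let $E_\varphi$ be the set of endomorphisms of $Y$ that preserve $V$ and send each $\ell\in\mathcal L$ into $\varphi(\ell)$. This is a linear space, so its restrictions to $V$ also form a linear space. The union of these finitely many spaces of restrictions is Zariski closed and contains every $M_w$. It therefore contains $\mathcal M$.

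Let $M\in\mathcal M$ be stable with image $U$, and extend it to some $\tilde M\in E_\varphi$. Choose $N\ge\dim Y$ such that $\varphi^N$ is idempotent, and let $Y_0=Y\tilde M^N$. Then $\tilde M$ is bijective on $Y_0$. Moreover, $Y_0$ is a sum of lines of $\mathcal L$, each of which is preserved by $\tilde M^N$.

We have $U=VM^N\subseteq V\cap Y_0$. Conversely, $M$ preserves $V\cap Y_0$ and is injective on it, so $V\cap Y_0=(V\cap Y_0)M\subseteq U$. Hence $U=V\cap Y_0$. There are finitely many choices for $Y_0$, which proves (T1).

Finally, $\tilde M^N$ is diagonalisable on $Y_0$, and hence on $U$. An invertible complex matrix with a diagonalisable power is diagonalisable. Thus $M$ is diagonalisable on $U$, and so on $V=U\oplus\ker M$. This proves (T2). ∎

### 6.2 Tame series are finitely sequential

Given a proper invariant subspace, we find a vector outside it that evolves sequentially until it falls into the subspace.

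**Lemma 6.2.** *Suppose that $g$ is tame, and let $V'\subsetneq V$ be invariant. There is $v\in V\setminus V'$ whose residuals outside $V'$ lie in finitely many lines.*

*Proof.* Let $W\subseteq V$ be minimal among the invariant subspaces that strictly contain $V'$. Words act irreducibly on $X=W/V'$. Call a word *persistent* if its action on $X$ is not nilpotent. The empty word is persistent.

If a word $y$ acts on $X$ as a non-zero map, then (A4) gives a word $t$ such that $ty$ has non-zero trace on $X$. Thus:

$(\ast)$ *if $y$ is non-zero on $X$, then $ty$ is persistent for some word $t$.*

Let $d$ be the least rank on $V$ of a persistent word. The square of a persistent word is persistent, so $M_z$ is stable for every persistent word $z$ of rank $d$. Fix one such word $x$, and let $U=V\cdot x$.

*Choice of $v$.* Consider
$$G=\{M|_U : M\in\mathcal M,\ VM=UM=U\}\subseteq\mathrm{GL}(U).$$
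This set is non-empty, constructible, and closed under products. Its elements are restrictions of stable maps, so they are diagonalisable by (T2). By (A3), $G$ is a group with a simultaneously diagonalisable subgroup $G_0$ of finite index.

The group $G$ preserves $U\cap W$, so this space is spanned by common eigenvectors of $G_0$. It contains $W\cdot x$, which is not contained in $V'$. We can therefore choose a common eigenvector $v\in(U\cap W)\setminus V'$. Since $G_0$ has finite index, the orbit $vG$ lies in finitely many lines.

*The residuals lie in finitely many copies of $U$.* Let $y$ be any word with $v\cdot y\notin V'$. The word $x$ is bijective on $U\cap W$, so $v\in W\cdot x$. Hence $xy$ is non-zero on $X$. By $(\ast)$, some word $z=txy$ is persistent. Its rank is at most that of $x$, so it equals $d$, and $M_z$ is stable.

Since $V\cdot tx\subseteq U$ and $\dim(V\cdot z)=d$, we obtain
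$$V\cdot tx=U,\qquad V\cdot z=U\cdot y .$$
Thus $U\cdot y$ is the image of a stable element of $\mathcal M$. By (T1), only finitely many spaces $U'=U\cdot y$ arise in this way.

*Each copy contains finitely many of the lines.* The word $z$ is injective on its image $U'$, and hence so is its prefix $tx$. For each of the finitely many spaces $U'$, we can therefore fix one word $\rho$ that maps $V$ onto $U$ and maps $U'$ bijectively onto $U$.

Now let $y$ be any word with $U\cdot y=U'$. The word $y\rho$ maps both $V$ and $U$ onto $U$, so $(v\cdot y)\cdot\rho\in vG$. Since $v\cdot y\in U'$ and $\rho$ is injective on $U'$, the vector $v\cdot y$ lies in one of finitely many lines. ∎

*Proof of Theorem 4.2.* One implication is Lemma 6.1. For the other, suppose that $g$ is tame. Let $V'$ be the set of finitely sequential series in $V$, which is an invariant subspace. Assume that $V'\ne V$, and take $v$ from Lemma 6.2.

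Choose residuals $v_1=v,v_2,\dots,v_n$, one on each line that contains a residual of $v$ outside $V'$. For each pair $(j,\sigma)$, there are two possibilities:

- $v_j\cdot\sigma=c\,v_{j'}$ for some $j'$ and some $c\neq0$. We then create a transition from $j$ to $j'$ on $\sigma$, with weight $c$.
- $v_j\cdot\sigma\in V'$. We then call $(j,\sigma)$ an *exit*.

The transitions form a partial deterministic weighted automaton $\mathcal D$ with initial state $1$. Every word is either read entirely in $\mathcal D$ or leaves it through exactly one exit. Restricting $v$ to these disjoint sets of words gives
$$v=h_0+\sum_{\text{exits }e}h_e .$$

The series $h_0$ is computed by $\mathcal D$ with outputs $v_j(\epsilon)$, so it is sequential. For an exit $e=(j,\sigma)$, write $v_j\cdot\sigma$ as a finite sum of sequential series. For each summand, take a copy of $\mathcal D$ with zero outputs, and attach the automaton of the summand by a transition of weight $1$ at $e$. These automata are deterministic, and their sum is $h_e$.

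Hence $v\in V'$, a contradiction. So $V'=V$, and $g$ is finitely sequential.

For decidability, compute $\mathcal M$ by (A1). Condition (T2) is a first-order sentence over $\mathbb C$. Condition (T1) says that the definable set of reduced row echelon forms of stable elements of $\mathcal M$ is finite. Both can be decided by (A2). ∎

## 7 Lower bounds

**Theorem 7.1.** *The determinisation problem is PSPACE-hard, even with two observations.*

*Proof.* We reduce from emptiness of the intersection of complete deterministic automata $\mathcal A_1,\dots,\mathcal A_n$, which is PSPACE-complete [Koz77]. The actions are their letters and a new symbol $\#$.

The POMDP secretly chooses one automaton uniformly and runs it on the actions, emitting *tick* at each step. On $\#$, it emits *tick* and enters the POMDP $\mathcal W_t$ of Example 3.4. It uses $t=(n+1)/(4n)$ from an accepting state, and $t=0$ from a rejecting state.

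The behaviour of $\mathcal W_t$ is affine in $t$. After the actions $w\#$, the POMDP therefore behaves like $\mathcal W_{\bar t}$, where $\bar t$ is the average of the $n$ parameters.

If all the automata accept some word $w$, then $\bar t>1/4$ for that word. The behaviour is then not positive, so the POMDP is not determinisable.

Otherwise, $\bar t\le(n^2-1)/(4n^2)<1/4$ for every $w$. An equivalent POMDP runs the product automaton and, on $\#$, chooses between the two geometric states of Example 3.4 with probabilities $1-4\bar t$ and $4\bar t$. Each of its paths uses at most one fork, so Lemma 3.3 applies. ∎

One might hope to settle for an approximate encoding when no exact one exists. Define the *distance* between two POMDPs as the supremum, over strategies, of the total variation distance between their distributions on observable runs. If their behaviours are $f$ and $g$, this distance is at least $\sup_w|f(w)-g(w)|$.

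**Theorem 7.2.** *Fix $0<\eta<1/3$. No algorithm distinguishes POMDPs within distance $\eta$ of some posterior-deterministic POMDP from those at distance at least $(1-\eta)/2$ from all of them.*

*Proof.* It is undecidable whether a probabilistic automaton accepts some word with probability greater than $1-\eta$, or accepts every word with probability at most $\eta$, given that one of the two holds [CL89, MHC03]. Let $P(w)$ denote its acceptance probability.

We build a POMDP with observations *silent* and *alarm*, and with additional actions $\#,a,b$. It first simulates the automaton. On $\#$, it moves from accepting states to a new state $1$, and from rejecting states to a sink. From state $1$ and a second new state $2$:

- action $a$ sends $1$ to $1$ or $2$ with equal probability, and keeps $2$ in place;
- action $b$ sends $1$ to the sink, and $2$ to $1$;
- action $\#$ emits *alarm* and leads to the sink.

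All other steps are silent, and unspecified actions leave the state unchanged.

Suppose that $P(w)\le\eta$ for all $w$. Nothing is observed before an alarm, so every strategy causes an alarm with probability at most $\eta$. The POMDP is thus within distance $\eta$ of the one-state silent POMDP.

Suppose instead that $P(w)>1-\eta$ for some $w$. Let $h_{n,m}$ be the history with actions $w\#(a^nb)^m\#$ that is silent until an alarm at its last step. Then
$$f(h_{n,m})=P(w)\,(1-2^{-n})^m .$$
Let $g$ be the behaviour of a posterior-deterministic POMDP with state set $Q$, and let $N$ be a multiple of $|Q|!$. The bases in Lemma 3.2 are at most $1$, so $g(h_{3N,m})\le g(h_{N,m})$.

Take $m=4^N$ and let $N$ grow. Then $f(h_{N,m})$ tends to $0$, while $f(h_{3N,m})$ tends to $P(w)$. Hence $\sup|f-g|\ge P(w)/2>(1-\eta)/2$. ∎

## 8 Conclusion

A POMDP has a posterior-deterministic encoding exactly when its behaviour is tame and positive, and this can be decided. The approximation theorem of [FGKPV26] therefore extends to a decidable class defined by observable behaviour alone.

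Our algorithm relies on a Zariski closure computation and on enumeration, and we give no bound on its running time. The exact complexity of determinisation remains open, as does the size of the smallest determinised model.

## References

- **[Bor91]** A. Borel. *Linear Algebraic Groups*, 2nd edition. Springer, 1991.
- **[BR11]** J. Berstel and C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.
- **[BR26]** B. Bordais and J.-F. Raskin. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938, 2026.
- **[BS23]** J. P. Bell and D. Smertnig. Computing the linear hull: deciding Deterministic? and Unambiguous? for weighted automata over fields. *LICS*, 2023.
- **[Cho77]** C. Choffrut. Une caractérisation des fonctions séquentielles et des fonctions sous-séquentielles en tant que relations rationnelles. *Theoretical Computer Science* 5, 1977.
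- **[CL89]** A. Condon and R. J. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.
- **[DF80]** P. Diaconis and D. Freedman. De Finetti's theorem for Markov chains. *Annals of Probability* 8, 1980.
- **[DJRV17]** L. Daviaud, I. Jecker, P.-A. Reynier and D. Villevalois. Degree of sequentiality of weighted automata. *FoSSaCS*, 2017.
- **[FGKPV26]** N. Fijalkow, A. Ghosh, R. Kniazev, G. A. Pérez and P. Vandenhove. Approximating the reachability value of posterior-deterministic POMDPs. arXiv:2602.07473, 2026.
- **[Hel65]** A. Heller. On stochastic processes derived from Markov chains. *Annals of Mathematical Statistics* 36, 1965.
- **[HOPW18]** E. Hrushovski, J. Ouaknine, A. Pouly and J. Worrell. Polynomial invariants for affine programs. *LICS*, 2018.
- **[Kei79]** J. Keilson. *Markov Chain Models: Rarity and Exponentiality*. Springer, 1979.
- **[KLC98]** L. P. Kaelbling, M. L. Littman and A. R. Cassandra. Planning and acting in partially observable stochastic domains. *Artificial Intelligence* 101, 1998.
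- **[Kos22]** P. Kostolányi. Finite ambiguity and finite sequentiality in weighted automata over fields. *CSR*, 2022.
- **[Koz77]** D. Kozen. Lower bounds for natural proof systems. *FOCS*, 1977.
- **[MHC03]** O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147, 2003.
- **[NJ00]** A. Y. Ng and M. I. Jordan. PEGASUS: a policy search method for large MDPs and POMDPs. *UAI*, 2000.
- **[Okn98]** J. Okniński. *Semigroups of Matrices*. World Scientific, 1998.
- **[PS24]** A. Puch and D. Smertnig. Factoring through monomial representations: arithmetic characterizations and ambiguity of weighted automata. Preprint, 2024.
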